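# Optimistic Posterior Sampling for Reinforcement Learning: The Exact Trade-off Between Inflation and Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider optimistic posterior sampling (OPSRL) run for $T$ episodes in a finite Markov decision process with horizon $H$, $S$ states and $A$ actions. The algorithm has two sources of optimism: it inflates a Dirichlet posterior by a factor $\kappa$, and it keeps the best of $J$ samples. We ask how much of one can be exchanged for the other, and we find a sharp threshold. Let $\mu_J$ be the expected maximum of $J$ independent standard Gaussians. For a fixed horizon $H\ge9$ and poly-logarithmic inflation and prior weight, the threshold is
$$\kappa\mu_J^2=2\log S,$$
up to an additive doubly logarithmic term. Above it, OPSRL attains the minimax regret $\widetilde O(\sqrt{H^3SAT})$. Below it, the worst-case regret is nearly linear with high probability. In particular, inflation cannot be removed when samples are few: the exact posterior needs $\widetilde\Theta(S)$ samples. The main ingredient is an MDP on which OPSRL detects its own unlucky estimates and then stops collecting the data that would correct them.

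## 1 Introduction

A reinforcement learning agent has to explore an unknown environment while collecting rewards in it. Posterior sampling (PSRL, Osband et al., 2013) does this by planning in a model drawn from a Bayesian posterior. In this paper we ask how far the posterior must be distorted for such exploration to succeed in every environment.

We work with episodic, stage-dependent Markov decision processes (MDPs). The minimax regret is of order $\sqrt{H^3SAT}$, up to logarithms and for large $T$ (Azar et al., 2017; Domingues et al., 2021). Exact PSRL attains this rate on average over its prior (Goo and Hong, 2026), but such a bound does not apply to each fixed MDP.

To obtain a worst-case bound, Agrawal and Jia (2020) inflate the posterior and plan with the best of $\widetilde O(S)$ samples per state-action pair. They ask whether fewer samples suffice. Tiapkin et al. (2022) answer with OPSRL, which is minimax optimal when the inflation $\kappa$ and the number of samples $J$ are both logarithmic. Belomestny et al. (2023) sharpen the underlying Dirichlet inequality. Xu et al. (2026) extend OPSRL to stochastic shortest paths, again with logarithmic $\kappa$ and $J$.

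These results do not say whether inflation is needed, or whether more samples could replace it. The experiments of Tiapkin et al. (2022) suggest that it is superfluous, since they succeed with $\kappa=1$ and $J=8\approx\log T$.

The closest negative result we know is due to Hamidi and Bayati (2020). They show that linear Thompson sampling with too little inflation can fail for exponentially many rounds, because adaptive data collection biases its estimates. The downward bias of adaptively sampled means is also known in bandits (Nie et al., 2018). Our lower bound exploits this kind of bias. Here, however, the bias must arise within one tabular MDP, and it must overcome the upward bias that the maximum over $J$ samples creates at every state.

Our contributions are the following.

- We prove that OPSRL has nearly linear worst-case regret when $\kappa\mu_J^2$ is slightly below $2\log S$ (Theorem 3.2).
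- We prove that it is minimax optimal when $\kappa\mu_J^2$ is slightly above $2\log(SH/\delta)$, where $\delta$ is the failure probability (Theorem 3.1). The proof uses a Gaussian comparison with leading constant one for maxima of Dirichlet linear forms (Theorem 3.3).

## 2 Setting

The MDP has state space $\mathcal S$ of size $S$, the same $A$ actions at every state, and a fixed initial state $s_1$. The transitions $p_h(\cdot|s,a)$ are unknown. The rewards $r_h(s,a)\in[0,1]$ are deterministic and known.

**Policy & value functions.** We write $V_h^\pi$ for the value of a policy $\pi$ from step $h$, and $V_h^\star$ for the value of a fixed deterministic optimal policy $\pi^\star$. The mean of $f$ under a distribution $p$ is $pf$.

**Regret.** If $\pi^t$ is played in episode $t$, the regret is $\mathfrak R^T=\sum_{t=1}^T(V_1^\star-V_1^{\pi^t})(s_1)$.

**Gaussian maxima.** Let $\mu_J=\mathbb E\max_{j\le J}g_j$ for independent standard normal $g_j$. Then $\mu_1=0$, $\mu_2^2=1/\pi$, $\mu_3^2=9/(4\pi)$ and $\mu_J^2\le2\log J$. For $J\ge2$ (Cramér, 1946, §28.6),
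$$\mu_J^2=2\log J-\log\log J+O(1).\tag{1}$$

## 3 Algorithm

We study OPSRL as defined by Tiapkin et al. (2022), with free parameters $J\ge1$, $\kappa\ge1$, $n_0\ge1$ and $r_0>1$.

**Inflated posterior.** An absorbing pseudo-state $s_0$ pays $r_0$ per step. Each triple $(h,s,a)$ is credited with $n_0$ fictitious transitions to $s_0$. When its *count* (number of plays) is $k$, set $\bar n=k+n_0$ and let $\bar p$ be the empirical law of the real and fictitious transitions together. The inflated posterior is $\mathrm{Dir}(\bar n\bar p/\kappa)$, where coordinates with parameter zero receive no mass.

**Optimistic posterior sampling.** Before each episode, the algorithm draws $J$ independent samples $\tilde p_h^{\,j}(s,a)$ for every triple. Starting from $\overline V_{H+1}=0$, it computes
$$\overline Q_h(s,a)=r_h(s,a)+\max_{j\le J}\tilde p_h^{\,j}\overline V_{h+1}(s,a),\qquad \overline V_h(s)=\max_a\overline Q_h(s,a),$$
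with $\overline V_h(s_0)=r_0(H-h+1)$. It then acts greedily.

### 3.1 Analysis

**Theorem 3.1 (Above the threshold).** *Let $\delta\in(0,1)$, $L=\log(8SAHJT/\delta)$, $r_0=2$ and $n_0\ge20\kappa^{3/2}L^2$. Suppose that*
$$\kappa\mu_J^2\ge2\log(SH/\delta)+4\log L+18.$$
*Then in every MDP, with probability at least $1-\delta$,*
$$\mathfrak R^T=O\Big(L\sqrt{\kappa H^3SAT}+H^3SAL\,(n_0+SL)\Big).$$

**Theorem 3.2 (Below the threshold).** *There are absolute constants $C_0,C_1,C_2$ with the following property. Take any tuning $(J,\kappa,n_0,r_0)$ and any $S,T$. Put $K=\lceil C_0\kappa n_0r_0\log(8SJT)\rceil$ and suppose that*
$$\kappa\mu_J^2\le2\log S-60\log K.$$
*Then for every $H\ge9$ there is an MDP with $S$ states and $A=S^{C_1}$ actions on which, with probability at least $1-1/T$,*
$$\mathfrak R^T\ge S^{-C_2}\,T-3S^3.$$

The proofs are in Appendices B and C, and are sketched in Section 3.2.

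**The threshold.** Fix $H\ge9$, $\delta$ and $r_0=2$, and let $\kappa$ and $n_0$ be polynomial in $L$. The two conditions then differ by $O(\log L)$. Below the threshold, for any $\varepsilon>0$, taking $T$ to be a large power of $S$ gives $\mathfrak R^T\ge T^{1-\varepsilon}$ with $S,A\le T^\varepsilon$. This excludes every bound of the form $\mathrm{poly}(S,A)\,T^{1-c}$ with $c>0$. When $\log L=o(\log S)$, the critical tunings are as follows.

| Samples $J$ | Critical inflation $\kappa$ |
|---|---|
| $1$ | no poly-logarithmic value suffices |
| $2$ | $(2\pi+o(1))\log S$ |
| $3$ | $(8\pi/9+o(1))\log S$ |
| $\lceil\log S\rceil$ | $(1+o(1))\log S/\log\log S$ |
| $\lceil S^{\gamma}\rceil$, $0<\gamma\le1$ | $1/\gamma+o(1)$ |

**Comparison with Agrawal and Jia (2020).** For $\kappa=1$, a number of samples of order $(SH/\delta)L^{5/2}$ suffices by (1), while any $J\le S/K^{30}$ fails. Their sample size $\widetilde O(S)$ is therefore the right one for OPSRL with the exact posterior. Every polynomial saving has to be paid for by inflation.

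**Comparison with Tiapkin et al. (2022).** With their $J$ of order $L$, the inflation can be lowered from order $L$ to $O(1+\log(SH/\delta)/\log L)$. It cannot be removed. For their experimental tuning $\kappa=n_0=1$ and $J\approx\log T$, Theorem 3.2 applies up to $T=\exp(S^c)$ for some $c>0$ and all large $S$.

### 3.2 Proof sketch

**Step 1. Gaussian comparison for Dirichlet maxima.** The constant $\mu_J$ enters through part (b) of the next result, proved in Appendix D. Part (a) is a variant of the Bernstein inequality of Tiapkin et al. (2022).

**Theorem 3.3.** *Let $w^1,\dots,w^J$ be independent with law $\mathrm{Dir}(\bar\alpha\bar p)$, where $\bar\alpha>0$ and $\bar p$ is a probability vector. Let $f$ take values in $[0,b]$. Put $\nu^2=\mathrm{Var}_{\bar p}(f)/\bar\alpha$, $u=b/\bar\alpha$ and $\ell=\log(2J)$.*

*(a) For $x>0$, we have $\mathbb P(|w^1f-\bar pf|>\nu\sqrt{2x}+ux)\le2e^{-x}$. Moreover, $\mathbb E\max_j|w^jf-\bar pf|\le\nu\sqrt{2\ell}+u\ell$.*

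*(b) For $J\ge2$ and $\varepsilon\in(0,1]$,*
$$\mathbb E\max_jw^jf\ge\bar pf+(\mu_J-\varepsilon)\nu-4u\ell^{3/2}/\varepsilon.$$

**Step 2. Optimism and regret bound.** By (b), taking the maximum adds about $\sqrt\kappa\mu_J$ standard errors on average. The worst of the $SH$ estimates used by $\pi^\star$ is too low by at most about $\sqrt{2\log(SH/\delta)}$ standard errors. Above the threshold, $\overline V$ is therefore optimistic in conditional expectation. We show that this suffices for the regret bound.

**Step 3. Freezing the unlucky estimates.** Below the threshold, a few among $S$ identical coins are underestimated even after taking the maximum. Ordinarily this is harmless, because the many other coins are overestimated. We build an MDP that makes OPSRL do three things to each coin:

1. flip it a fixed number of times;
2. test, by comparing posterior samples, whether it is underestimated;
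3. flip it many more times only if it is not.

The optimism of the lucky coins then vanishes, while the pessimism of the unlucky ones remains. An optimal action that leads to a uniformly random coin now looks suboptimal, and OPSRL abandons it.

## 4 Conclusion

At a fixed horizon, inflation and repeated sampling determine whether OPSRL is minimax optimal through the single quantity $\kappa\mu_J^2$. Two questions remain open. First, our conditions differ by $2\log(H/\delta)$, so the threshold is located to first order only when $H/\delta=S^{o(1)}$. Second, the hard MDP depends on the tuning and has polynomially many actions, with large exponents that we have not optimized. We do not know whether the threshold is lower when $A$ is bounded.

# Appendix

## A Notation

The letters $C,c$ denote positive absolute constants that may change between occurrences. The standard normal distribution function and density are $\Phi$ and $\varphi$. The *past* of an episode is the history before its posterior samples are drawn, and $\mathbb E_t$ is expectation given the past of episode $t$. We regard the successive outcomes of each triple $(h,s,a)$ as an i.i.d. sequence drawn in advance. We set $V_h^\star(s_0)=\overline V_h(s_0)$. Other symbols are local to each appendix.

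## B Proof of the regret bound

### B.1 Optimism

**Proposition B.1.** *Under the conditions of Theorem 3.1, with probability at least $1-\delta/4$, we have $\mathbb E_t\overline V_h^t(s)\ge V_h^\star(s)$ for all $t\le T$, $h$ and $s$.*

The first part of the proof is a standard peeling argument (see Howard et al., 2021). The last part is a frequentist counterpart of the stochastic optimism of Osband and Van Roy (2017).

*Proof.* Fix $h<H$ and $s$. Let $p=p_h(\cdot|s,\pi_h^\star(s))$, with outcomes $X_1,X_2,\dots$. Let $f=V_{h+1}^\star/(H-h)$, so that $f\in[0,1]$ on $\mathcal S$ and $f(s_0)=2$. Put
$$\xi_i=pf-f(X_i),\qquad \Xi_k=\sum_{i\le k}\xi_i^2,\qquad\beta=\log(4SHL^2/\delta)\le2L,\qquad\beta'=\beta+4\le4L.$$

*Deviation of the data.* For $\lambda\in(0,1)$, the product $\prod_{i\le k}(1+\lambda\xi_i)$ is a positive martingale, and $\log(1+\lambda\xi_i)\ge\lambda\xi_i-\lambda^2\xi_i^2/(2(1-\lambda))$. Write $\eta=\lambda/(1-\lambda)$. By Ville's inequality, with probability at least $1-e^{-\beta}$,
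$$\sum_{i\le k}\xi_i\le\eta\,\Xi_k/2+\beta/\eta+\beta\quad\text{for all }k.$$
Take a union bound over $(h,s)$ and over $\eta=\sqrt{2\beta/v}$ with $v\in\{e^{i/L}:0\le i\le\lceil L\log T\rceil\}$. This grid has at most $L^2$ points, so the total failure probability is at most $\delta/4$. Choose the smallest $v\ge\max(\Xi_k,1)$. Since $e^{1/L}\beta\le\beta'$, we get for all $k\le T$
$$\sum_{i\le k}\xi_i\le\sqrt{2\beta'(\Xi_k+1)}+\beta\le\sqrt{2\beta'\Xi_k}+2\beta'.\tag{2}$$

*One step.* Suppose the count is $k$. We claim that
$$\mathbb E_t\max_j\tilde p^{\,j}f\ge pf.\tag{3}$$
Let $d=pf-\bar pf$ and $\sigma^2=\mathrm{Var}_{\bar p}(f)$. If $d\le0$ the claim is immediate, so assume $d>0$.

We have $\bar nd\le\sum_{i\le k}\xi_i-n_0$. Since $\Xi_k\le\bar n$ and $2\beta'\le\bar n$, (2) gives $d\le2\sqrt{2\beta'/\bar n}$. Also $\sum_{i\le k}(\xi_i-d)^2\le\bar n\sigma^2$, so $\sqrt{\Xi_k}\le(\sigma+d)\sqrt{\bar n}$. Using (2) again,
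$$\bar nd\le\sigma\sqrt{2\beta'\bar n}+6\beta'-n_0.$$
Theorem 3.3(b) with $\bar\alpha=\bar n/\kappa$, $b=2$ and $\varepsilon=(\kappa L)^{-1/2}$ now yields
$$\mathbb E_t\max_j\tilde p^{\,j}f-pf\ge\frac{\sigma}{\sqrt{\bar n}}\Big(\sqrt\kappa\mu_J-L^{-1/2}-\sqrt{2\beta'}\Big)+\frac{n_0-6\beta'-8\kappa^{3/2}L^2}{\bar n}.$$
The first term is nonnegative because $(\sqrt{2\beta'}+L^{-1/2})^2\le2\beta'+7\le\kappa\mu_J^2$. The second is nonnegative by the choice of $n_0$. This proves (3).

*Induction.* We have $\overline V_H=V_H^\star$. Given the past, the samples at step $h$ are independent of $\overline V_{h+1}$. At $a=\pi_h^\star(s)$, Jensen's inequality, the induction hypothesis and (3) give
$$\mathbb E_t\overline V_h(s)\ge r_h(s,a)+\mathbb E_t\max_j\tilde p^{\,j}\big(\mathbb E_t\overline V_{h+1}\big)\ge r_h(s,a)+\mathbb E_t\max_j\tilde p^{\,j}V_{h+1}^\star\ge V_h^\star(s).\qquad\square$$

### B.2 Proof of Theorem 3.1

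We adapt the arguments of Azar et al. (2017) and Zanette and Brunskill (2019) so that they do not require pointwise optimism.

**Concentration events.** Fix an episode and a triple $(h,s,a)$. Write $\overline V,V^\star$ for the functions at step $h+1$, and put $\Gamma=n_0+SL\ge\kappa L$. Apply Bernstein's inequality to the data and Theorem 3.3(a) conditionally on $\overline V$. With probability at least $1-\delta/4$, for all episodes, triples, $j$ and $s'\in\mathcal S$,
$$\begin{aligned}
|\bar p(s')-p(s')|&\le C\sqrt{p(s')L/\bar n}+(CL+n_0p(s'))/\bar n,\\
|(\bar p-p)V^\star|&\le C\sqrt{L\,\mathrm{Var}_p(V^\star)/\bar n}+CH\Gamma/\bar n,\\
|(\tilde p^{\,j}-\bar p)\overline V|&\le C\sqrt{\kappa L\,\mathrm{Var}_{\bar p}(\overline V)/\bar n}+CH\Gamma/\bar n.
\end{aligned}$$
All values lie in $[0,2H]$. The first line and the AM–GM inequality therefore give
$$|(\bar p-p)(\overline V-V^\star)|\le\frac{p|\overline V-V^\star|}{16H}+\frac{CH^2\Gamma}{\bar n},$$
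$$\mathrm{Var}_{\bar p}(\overline V)\le\bar p(\overline V-pV^\star)^2\le4\mathrm{Var}_p(V^\star)+8H\,p|\overline V-V^\star|+\frac{CH^2\Gamma}{\bar n}.$$
Combine these bounds and use AM–GM once more. The Bellman error $e_h=\overline Q_h-r_h-p_h\overline V_{h+1}$ then satisfies
$$|e_h|\le b_h+\frac{p_h|\overline V_{h+1}-V_{h+1}^\star|}{8H},\qquad b_h=C\sqrt{\frac{\kappa L\,\mathrm{Var}_{p_h}(V_{h+1}^\star)}{\bar n}}+\frac{CH^2\Gamma}{\bar n}.\tag{4}$$

**One episode.** Let $\mathbb E^t$ average over a trajectory of $\pi^t$, with the samples held fixed. Put
$$D_t=\mathbb E^t\sum_h|e_h|,\qquad B_t=\mathbb E^t\sum_hb_h,\qquad\rho_t=(V_1^\star-V_1^{\pi^t})(s_1).$$
The difference $\overline V_h-V_h^{\pi^t}$ is the expected sum of the remaining Bellman errors. The difference $V_h^\star-V_h^{\pi^t}$ is the expected sum of the remaining action gaps, which are nonnegative. Hence $\mathbb E^t|\overline V_h-V_h^\star|(s_h)\le D_t+\rho_t$ for every $h$. By (4), $D_t\le B_t+(D_t+\rho_t)/8$, that is, $D_t\le(8B_t+\rho_t)/7$.

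**Summation.** By Proposition B.1 and Azuma's inequality for $\overline V_1^t(s_1)$, with probability at least $1-\delta/2$,
$$\mathfrak R^T\le\sum_t(\overline V_1^t-V_1^{\pi^t})(s_1)+CH\sqrt{TL}\le\sum_tD_t+CH\sqrt{TL}.$$
Since $\sum_t\rho_t=\mathfrak R^T$, it follows that $\mathfrak R^T\le\frac43\sum_tB_t+CH\sqrt{TL}$.

Because $V_h^\star(s_h)\ge p_hV_{h+1}^\star(s_h,a_h)$, telescoping gives
$$\mathbb E^t\sum_h\mathrm{Var}_{p_h}(V_{h+1}^\star)\le\mathbb E^t\sum_h\big[(V_h^\star)^2-(p_hV_{h+1}^\star)^2\big]\le2H\,\mathbb E^t\sum_h\big[V_h^\star-p_hV_{h+1}^\star\big]\le2H^2.$$
The sum of $1/\bar n$ along the realized trajectories is at most $SAHL$. By Freedman's inequality, $\sum_t\mathbb E^t\sum_h1/\bar n\le CSAHL$ with probability at least $1-\delta/4$. The Cauchy–Schwarz inequality now gives
$$\sum_tB_t\le C\sqrt{\kappa L\cdot H^2T\cdot SAHL}+CH^3SAL\,\Gamma.\qquad\square$$

## C Proof of the lower bound

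### C.1 The MDP

It suffices to treat $H=9$, since idle initial steps do not affect the last nine. We take $C_0$ large. The hypothesis reads $S\ge K^{30}e^{\kappa\mu_J^2/2}$, so $J\le S$ by (1). All values are at most $9r_0\le K$.

Let $F=\Phi^J$ and let $x_J\ge0$ be its median. Set
$$A=S^{106},\quad n=S^{100},\quad q=S^{-56},\quad q'=S^{-89},\quad\Delta=S^{-51},\quad\tau_i=A^{2i+4},$$
$$m=\lceil K^{10}e^{\kappa\mu_J^2/2}\rceil,\quad z=\sqrt\kappa\mu_J+\frac1K,\quad u_*=\sqrt\kappa\,x_J-z,\quad y_*=\frac34+\frac{u_*}{4\sqrt n}.$$
Note that $|u_*|\le K/2$.

A *node* is a state with a designated step. Before that step, every action leaves the state unchanged, so a transition may lead to a node at any later step. Rewards are zero unless specified.

**Lines.** For $y\in\{0,\frac12,1,y_*,\frac34-\Delta\}$, the *line* $\ell(y)$ is an absorbing state that pays $y$ at step 9.

**Tapes.** A *tape* is a node whose $a$-th action has reward $\vartheta(A-a)/A$, for a tiny $\vartheta>0$ fixed below. These rewards make OPSRL try the actions in order.

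**Sources.** A *source* consists of two tapes and a list of at most $A/K^5$ destinations.

- Its *fuse* is at step 2. The first $A-1$ actions lead to the script with probability $K^{-4}$, and to $\ell(0)$ otherwise. The last action leads to $\ell(1)$.
- Its *script* is at step 3. The $a$-th action leads to the $a$-th entry of the list, or to $\ell(0)$ if the list has ended.

We will see that a source delivers its list once, in order, and never again.

**Gadgets.** There are $m$ copies of the following gadget. The tester judges the coin, the counter and the gate record the verdict, and the valve acts on it.

| Node | Step | Actions |
|---|---|---|
| tester | 4 | *accept*: to the first relay; *reject*: to the counter with probability $q$, otherwise to $\ell(y_*)$ |
| two relays | 5, 6 | one action each, to the second relay and to the coin respectively |
| coin | 7 | *flip*: to $\ell(1)$ (heads) or $\ell(\frac12)$, with equal probabilities |
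| counter | 5 | a tape; the first $\lfloor S^{34}/2\rfloor$ actions lead to $\ell(0)$, the others to the gate |
| valve | 5 | *open*: to the gate with probability $q'$, otherwise to the pump; *shut*: to the drain |
| gate | 6 | all lead to $\ell(0)$; $S^{16}$ *special* actions have reward $0.1$ |
| pump | 6 | all have reward $0.1$ and lead to the coin |
| drain | 6 | all have reward $0.1-q'/20$ and lead to $\ell(0)$ |

**Padding.** The tester, relays, coin and valve have only one or two *proper* actions so far. We call these nodes *padded*, and their remaining actions *dummies*. A dummy at step $h$ has reward $(8-h)/20$ and leads to a uniform node of a *pool* at step $h+1$. Each of the four pools has $mK^{10}$ nodes, all of whose actions lead to $\ell(0)$.

Each padded node has $K^{13}$ *warm-up sources*, whose lists consist of $\lfloor A/K^5\rfloor$ copies of that node.

**Main source.** One further source has a list that starts with $K$ copies of $\ell(0)$. For each gadget in turn, it continues with $n$ copies of the coin, $S^{90}$ copies of the tester, and $S^{104}$ copies of the valve.

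**Chooser.** This node is at step 6. Its *risky* action leads to a uniformly random coin. Its other actions lead to $\ell(\frac34-\Delta)$. Every coin has optimal value $\frac34$, so the risky action is optimal with gap $\Delta$.

**Root.** All actions at $s_1$ have the same law. It gives probability

- $1/6$ to each line,
- $1/\tau_0$ to each warm-up fuse,
- $1/\tau_1$ to each pool node,
- $1/\tau_2$ to the main fuse,
- $1/\tau_3$ to the chooser.

The remaining mass goes to $\ell(0)$.

There are at most $mK^{14}\le S$ states, and we add unreachable ones to obtain exactly $S$. We take $S^{-C_2}=\Delta/\tau_3$. The theorem is then trivial for $T\le\tau_3$, so assume $T>\tau_3$.

### C.2 Concentration events

For an action $a$, write $W(a)=\max_j\tilde p^{\,j}(s_0)$. An unplayed action at step $h$ with reward $r$ has $W(a)=1$ and $\overline Q=r+r_0(9-h)$. No action with that reward can have a larger value.

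**Tapes.** A played action of a tape has
$$\overline Q\le\vartheta+r_0(9-h)-(1-W)(r_0-1).$$
Each $1-\tilde p^{\,j}(s_0)$ stochastically dominates $\mathrm{Beta}(1/\kappa,n_0/\kappa)$, which has no atom at zero. We can therefore fix $\vartheta\le1/A$ so small that, with probability at least $1-1/(2T)$, the following rule holds throughout:

> A tape with an unplayed action selects the first such action and takes its value.

From now on we analyze the process in which this rule is imposed. It coincides with OPSRL with that probability.

An episode *calls* a node if the root sends it there directly, or through a fuse and a script that both still have unplayed actions. Given the past, **calls are independent of the posterior samples of the episode**.

**Samples.** Apply Bernstein's inequality and Theorem 3.3(a). For every action with count $k\ge1$, every $j$, and every $s'$ including $s_0$,
$$|\tilde p^{\,j}(s')-p(s')|\le\sqrt{Kp(s')/k}+K/k.\tag{5}$$
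In particular $W(a)\le K/k$. An action with a deterministic successor $s'$ thus satisfies
$$0\le\overline Q-r-\overline V(s')\le K^2/k.\tag{6}$$

**Counting.** We repeatedly compare the number $X$ of occurrences in a sequence of events with the sum $\Lambda$ of their conditional probabilities. Freedman's inequality, with a union bound over dyadic values of $\Lambda$, gives
$$|X-\Lambda|\le(\sqrt{K\Lambda}+K)/2.\tag{7}$$
In particular $\Lambda\le2X+K$, and $X\le K$ whenever $\Lambda\le1$.

**Coins.** For a given coin, let $X_k$ be the number of heads in its first $k$ flips, and put $Z=(2X_n-n)/\sqrt n$. By Hoeffding's inequality,
$$|Z|\le K/2,\qquad\Big|\frac{2X_k-k}{\sqrt n}-Z\Big|\le KS^{-5}\quad\text{for }n\le k\le n+6S^{90}.\tag{8}$$

We use at most $(8SJT)^C$ instances of (5), (7), (8) and of the Hoeffding bound in Section C.5. Each fails with probability at most $(8SJT)^{-cC_0}$. For large $C_0$ they all hold with probability at least $1-1/(2T)$, and we work on this event.

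**Lemma C.1 (Balance).** *Let $\mathcal D$ be a set of actions at a node with the same reward and transition law, and let $k\ge1$ be an integer. Suppose that in each of the first $20AKk^2$ calls, all possible successors of these actions have equal values $\overline V$. Suppose also that at most $A$ of these calls play outside $\mathcal D$. Then after these calls every action in $\mathcal D$ has count at least $k$.*

*Proof.* Fix $a\in\mathcal D$. Mark a call if $a$ has count at least $k$, or if $W(a)\ge1/(2k)$. At counts below $k$, the variable $\tilde p^{\,1}(s_0)\in[0,1]$ has mean at least $1/k$. So each call is marked with conditional probability at least $1/(2k)$. By (7), more than $4AKk$ calls are marked.

Suppose $a$ ends with count below $k$. Within $\mathcal D$, the value $\overline Q$ is a common strictly increasing function of $W$. A marked call that plays in $\mathcal D$ therefore plays an action with $W\ge1/(2k)$, whose count is at most $2Kk$ by (5). Hence there are at most $A+A(2Kk+1)\le4AKk$ marked calls, a contradiction. $\square$

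### C.3 Warm-up

**Lemma C.2.** *The following statements hold.*

*(i) After episode $\tau_0$, we have $y\le\overline V_h(\ell(y))\le y+1/A$ for all $h\ge2$.*

*(ii) Each source delivers its list exactly once, by calls. The warm-up lists are complete by $\tau_1$. The gadget entries of the main list are delivered in $(\tau_2,\tau_3]$. The chooser has at most $K$ visits by $\tau_3$.*

*(iii) By $\tau_2$, each proper action has count at most $2K^2$. After $\tau_2$, the value of each padded node is attained only by proper actions.*

*Proof.* (i) By $\tau_0$, each line has at least $A^4/12$ calls at each step. Apply Lemma C.1 with $k=7K^2A$, and sum (6) over seven steps.

(ii) A fuse has at most $K$ visits by $\tau_0$. Afterwards, any of its random actions with count at least $K^3$ has $\overline Q\le\vartheta+1/A+3/K<1$, by (5) and (i). Its last action has $\overline Q\ge1$. The random actions are thus played at most $AK^3$ times in total. By (7), the script has at most $2A/K<A$ visits, so it never repeats an action.

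On the other hand, the first $A-1$ visits to the fuse give at least $A/K^5$ visits to the script, which completes the list. The timing statements follow from (7) and $\tau_{i+1}/\tau_i=A^2$. For the main source we also use that its first $K$ entries are $\ell(0)$.

(iii) By (ii), at most $6mK^8A$ episodes enter a gadget by $\tau_1$. So each pool node has at most $12A/K^2+K<A$ visits by then, and still has an unplayed action. Until $\tau_1$, a dummy at step $h$ therefore has
$$\overline Q\ge(8-h)/20+r_0(8-h).$$
The successors of a proper action at step $h$ have rewards at most $(7-h)/20$. A proper action thus has
$$\overline Q\le(7-h)/20+r_0(8-h)+r_0W.$$
It can be played only if $W\ge1/(20r_0)$, hence at most $K^2$ times by (5).

Each padded node has at least $K^8A/2$ calls by $\tau_1$. By Lemma C.1, every dummy then has count at least $K^3$. Between $\tau_1$ and $\tau_2$ the gadgets are entered only through the chooser, which proves the bound on the counts.

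By $\tau_2$, every pool node has at least $A^2/2$ calls. Lemma C.1 with $k=K^3$ shows that its value is at most $2/K$ from then on. Every dummy therefore has $\overline Q\le0.2+3/K<\frac12$.

Counters, gates, pumps and drains receive at most $2S^{104}<A$ visits in total, so their values are at least $3r_0$. By backward induction, every proper action has $\overline Q\ge\frac12$. $\square$

### C.4 Freezing the unlucky coins

Consider a coin after $\tau_2$, with $k\ge n$ flips. Its samples give
$$\theta^j=\frac{\tilde p^{\,j}(\ell(1))}{1-\tilde p^{\,j}(s_0)}\sim\mathrm{Beta}\Big(\frac{X_k}\kappa,\frac{k-X_k}\kappa\Big),\qquad U=2\sqrt n\,\Big(\max_j\theta^j-\frac12\Big).$$
By (5) and Lemma C.2,
$$0\le\overline V(\text{coin})-\frac34-\frac U{4\sqrt n}\le S^{-99},\qquad|U|\le K\sqrt{n/k}.\tag{9}$$

**Lemma C.3.** *If $n\le k\le n+6S^{90}$ and $|u|\le K$, then*
$$\big|\mathbb P(U\le u\mid\text{past})-F\big((u-Z)/\sqrt\kappa\big)\big|\le S^{-3}.$$

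*Proof.* Put $y=\frac12+u/(2\sqrt n)$. Then $\mathbb P(\theta^1\le y\mid\text{past})=\mathbb P((1-y)G-yG'\le0)$, for independent gamma variables with shapes $X_k/\kappa$ and $(k-X_k)/\kappa$. Both shapes exceed $n/(3\kappa)$.

By the Berry–Esseen theorem, replacing $G$ and $G'$ in turn by normal variables changes this probability by $O(\sqrt{\kappa/n})$. The result is $\Phi$ evaluated at
$$\frac{yk-X_k}{\sqrt{\kappa\,[(1-y)^2X_k+y^2(k-X_k)]}}=\frac{u-Z}{\sqrt\kappa}+O(KS^{-5}),$$
where we used (8). Taking the $J$-th power multiplies the error by at most $J\le S$. $\square$

Call a coin *unlucky* if $Z\le-z-1/S$, *lucky* if $Z\ge-z+1/S$, and *borderline* otherwise.

**Proposition C.4.** *At time $\tau_3$, every coin has at least $n$ flips. Lucky coins have at least $S^{104}/2$ flips, and unlucky coins have at most $n+5S^{90}$.*

*Proof.* The first claim follows from the $n$ calls to each coin. Fix a gadget, and refer to the $S^{90}$ subsequent calls to its tester as *tests*.

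**The tester.** Set aside the at most $2S^{57}$ tests in which the chosen action was chosen in fewer than $S^{57}$ earlier tests. In any other test, (5) and (6) show that
$$\begin{aligned}
\text{reject}&\ \Rightarrow\ \overline V(\text{coin})\le\overline Q(\text{accept})\le\overline Q(\text{reject})\le y_*+4Kq,\\
\text{accept}&\ \Rightarrow\ y_*\le\overline Q(\text{reject})\le\overline Q(\text{accept})\le\overline V(\text{coin})+3K^2S^{-57}.
\end{aligned}$$
The last inequality uses that each earlier acceptance passed through both relays. By (9), rejection implies $U\le u_*+S^{-5}$, and acceptance implies $U\ge u_*-S^{-5}$.

On $[-1,\infty)$ we have
$$\Big(\log\frac F{1-F}\Big)'=\frac{J\varphi}{\Phi\,(1-\Phi^J)}\ge\frac\varphi{1-\Phi}\ge\frac14.$$
Hence $F(x_J\pm1/(2S\sqrt\kappa))$ differs from $\frac12$ by at least $3S^{-2}$. Lemma C.3 applies throughout the tests. It gives, conditionally on the past,
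$$\mathbb P(U\le u_*+S^{-5})\le\tfrac12-2S^{-2}\ \text{ (lucky)},\qquad\mathbb P(U<u_*-S^{-5})\ge\tfrac12+2S^{-2}\ \text{ (unlucky)}.$$
By (7), a lucky coin is rejected in at most $S^{90}/2-S^{88}$ tests. An unlucky coin is rejected in at least $S^{90}/2+S^{88}$ tests.

**The counter.** Each rejection reaches the counter with probability $q=S^{-56}$. By (7), the counter of a lucky coin has fewer than $\lfloor S^{34}/2\rfloor$ visits, so it sends nothing to the gate. The counter of an unlucky coin sends at least $S^{31}$ tests to the gate.

**The valve of a lucky coin.** The pump has value $v=3r_0+0.1$, and the drain has value $v-q'/20$. The action *open* reaches the gate at most $2S^{15}$ times, by (7). So the gate always has an unplayed special action, and its value is $v$. Therefore $\overline Q(\text{open})\ge v$.

By (6), $\overline Q(\text{shut})<v$ once *shut* has count $S^{90}=S/q'$. All but at most $S^{90}$ of the $S^{104}$ valve calls thus play *open*, and at least $S^{104}/2$ of them flip the coin.

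**The valve of an unlucky coin.** Say that the gate is *lit* in an episode if some special action has $0.1+3r_0W>3r_0$. Let $\lambda_t$ be the probability of this event given the past. It is nonincreasing in $t$, because each $W$ decreases stochastically with its count.

A visit to a lit gate plays a special action with $W>\frac12$, whose count is at most $2K$. There are thus at most $(2K+1)S^{16}$ such visits.

Whether a test reaches the gate is independent of the gate's samples, since the value of the counter is set by an unplayed action. By (7), the sum of $\lambda_t$ over the tests that reach the gate is at most $5KS^{16}$. There are at least $S^{31}$ such tests, so $\lambda_t\le S^{-14}$ afterwards. Consequently the gate is lit in at most $2S^{90}$ of the valve calls.

Suppose the gate is not lit. Its value is then at most $3r_0+1/A$. If *open* has count at least $S^{90}$, then (5) gives $\tilde p^{\,j}(\text{gate})\ge0.9q'$ for all $j$, and
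$$\overline Q(\text{open})\le v+q'/100-0.9q'(0.1-1/A)<v-q'/20\le\overline Q(\text{shut}).$$
So at most $3S^{90}$ valve calls play *open*. The coin has at most $2K^2+K+n+S^{90}+3S^{90}\le n+5S^{90}$ flips. $\square$

### C.5 Proof of Theorem 3.2

**There are enough unlucky coins.** The variables $Z$ of different coins are independent. We use the Berry–Esseen theorem, the bound $\Phi(-x)\ge\varphi(x)/(1+x)$ for $x\ge0$, and $\sqrt\kappa\mu_J\le\sqrt{2\log S}\le\sqrt K$. They give
$$\mathbb P(\text{unlucky})\ge\Phi(-z-1/S)-CS^{-50}\ge\frac2Ke^{-\kappa\mu_J^2/2},\qquad\mathbb P(\text{borderline})\le\frac1S.$$
By (7) and the choice of $m$, there are $M\ge K^9$ unlucky coins and at most $K$ borderline coins.

**The average coin is underestimated.** Consider an episode after $\tau_3$ in which the risky action has count at most $S^{54}$. After $\tau_3$, coins are reached only through that action. By Proposition C.4, Lemma C.3 therefore applies to every unlucky coin.

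Let $U'$ be $U$ clipped to $[-K,K]$. By (9), the realized values of $U'$ and $U$ agree. The distribution function in Lemma C.3 is that of $Z+\sqrt\kappa\max_jg_j$. Integrating over $[-K,K]$ and using $Z\ge-K/2$, we obtain for an unlucky coin
$$\mathbb E_tU'\le Z+\sqrt\kappa\mu_J+\mathbb E\big(-K/2-\sqrt\kappa\,g_1\big)_++2KS^{-3}\le-\frac1{2K}.$$
Given the past, these variables are independent across coins. By Hoeffding's inequality, their sum is at most $-M/(4K)$, except with probability $\exp(-M/(32K^4))\le e^{-K}$.

By (9), the borderline coins contribute at most $K^2$ to $\sum U$. The lucky coins contribute at most $2mK/S^2\le1$. Hence $\sum U\le-K^7$, and
$$\frac1m\sum_{\text{coins}}\overline V(\text{coin})\le\frac34-\frac{K^7}{4m\sqrt n}+S^{-99}\le\frac34-3\Delta.$$

**The optimal action is abandoned.** Suppose the risky action has count exactly $k=S^{54}$. All coin values are within $K/\sqrt n$ of $\frac34$, so (5) gives
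$$\overline Q(\text{risky})\le\frac34-3\Delta+m\Big(\sqrt{\frac Kk}+\frac Kk\Big)\frac K{\sqrt n}+\frac{K^2}k\le\frac34-2\Delta.$$
Every other action of the chooser has $\overline Q\ge\frac34-\Delta$. The count of the risky action is at most $K$ at time $\tau_3$, so it never exceeds $S^{54}$.

**Regret.** Let $T'$ be the number of episodes whose policy selects the risky action. Each episode reaches the chooser with probability $1/\tau_3$, whatever its policy. By (7), $T'/\tau_3\le3S^{54}$. Each of the other episodes has regret at least $\Delta/\tau_3$. Therefore
$$\mathfrak R^T\ge\frac\Delta{\tau_3}\,(T-T')\ge S^{-C_2}\,T-3S^3.\qquad\square$$

## D Gaussian comparison for Dirichlet maxima

We prove Theorem 3.3. Discard the coordinates where $\bar p$ vanishes, and put $\alpha_i=\bar\alpha\bar p_i$ and $y=f-\bar pf$. Then $\sum_i\alpha_iy_i=0$ and $|y|\le b$. Write $w=G/\sum_iG_i$ for independent gamma variables $G_i$ of shape $\alpha_i$. The sum $\sum_iG_i$ has mean $\bar\alpha$ and is independent of $w$. Therefore
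$$\mathbb E\Big[\sum_iG_iy_i\,\Big|\,w\Big]=\bar\alpha\,wy.\tag{10}$$

*Proof of (a).* By (10) and Jensen's inequality, for $|\lambda|u<1$,
$$\log\mathbb Ee^{\lambda\,wy}\le-\sum_i\alpha_i\log(1-\lambda y_i/\bar\alpha)\le\frac{\lambda^2\nu^2}{2(1-|\lambda|u)}.$$
Thus $\pm wy$ are sub-gamma with variance factor $\nu^2$ and scale $u$. The two claims are the standard tail and maximal inequalities for such variables (Boucheron et al., 2013, Section 2.4 and Corollary 2.6). $\square$

*Proof of (b).* We combine the Stein identity of the Dirichlet law (see Gan et al., 2017) with the soft-maximum interpolation of Chatterjee (2005). Nourdin et al. (2014) use that interpolation with random covariances, as we do here.

For a smooth function $\psi$, integration by parts gives
$$\mathbb E[(G_i-\alpha_i)\psi(wy)]=\mathbb E[G_i\,\partial_{G_i}\psi(wy)]=\mathbb E[w_i(y_i-wy)\psi'(wy)].$$
Multiply by $y_i$, sum over $i$ and use (10). This yields
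$$\mathbb E[wy\;\psi(wy)]=\mathbb E[\tau(w)\psi'(wy)],\qquad\tau(w)=\mathrm{Var}_w(f)/\bar\alpha.\tag{11}$$

We have $\bar\alpha(\nu^2-\tau(w))\le|w(y^2)-\bar p(y^2)|+b|wy|$. The function $y^2$ takes values in $[0,b^2]$ and has variance at most $b^2\mathrm{Var}_{\bar p}(f)$. Applying (a) to $y^2$ and to $f$ gives
$$D:=\mathbb E\max_j\big(\nu^2-\tau(w^j)\big)_+\le2u\big(\nu\sqrt{2\ell}+u\ell\big).$$

For $\theta>0$, let $\Psi(x)=\theta^{-1}\log\sum_je^{\theta x_j}$. It satisfies
$$\max_jx_j\le\Psi(x)\le\max_jx_j+\ell/\theta,\qquad\partial_{jj}\Psi\ge0,\qquad\sum_j\partial_{jj}\Psi\le\theta.$$
Define $Y_j(t)=\sqrt t\,w^jy+\sqrt{1-t}\,\nu g_j$, with standard normal $g_j$ independent of each other and of the $w^j$. By (11) and Gaussian integration by parts, for $0<t<1$,
$$\frac d{dt}\mathbb E\Psi(Y(t))=\frac12\sum_j\mathbb E\big[(\tau(w^j)-\nu^2)\,\partial_{jj}\Psi(Y(t))\big]\ge-\frac{\theta D}2.$$
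Integrating over $t$ and optimizing over $\theta$ gives $\mathbb E\max_jw^jy\ge\mu_J\nu-\sqrt{2D\ell}$. Finally, since $\ell\ge1$ and $\varepsilon\le1$,
$$\sqrt{2D\ell}\le2\sqrt{\sqrt2\,u\nu\ell^{3/2}}+2u\ell\le\varepsilon\nu+4u\ell^{3/2}/\varepsilon.\qquad\square$$
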